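\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Support Recovery of Mixtures of Sparse Linear Classifiers\\ With and Without Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of sparse linear classifiers, $l$ unknown $k$-sparse vectors in $\mathbb{R}^n$ are observed through sign measurements, and each measurement is answered by one of the vectors, drawn at random. We study the recovery of all $l$ supports under the usual assumption that every support has a coordinate of its own. Up to logarithmic factors, the best known schemes, due to Li and Mazumdar, take $k^3l^5$ measurements without adaptivity, $k^2l^4$ in two stages, and $kl^4$ in about $\log\log(kl)$ stages.

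We show that for failure probability $1/\lambda$ the optimal number of non-adaptive measurements is $\Theta(kl^2\log(n/k)+k^2l^2\log(l\lambda))$. With three stages, $O(kl^2\log(n\lambda))$ measurements suffice, while $\Omega(kl^2\log(n/k))$ are necessary with any number of stages. Two stages cost at most one more logarithmic factor. For fixed $\lambda$, all three decoders run in time polynomial in $k$, $l$ and $\log n$.

In particular, the true dependence on $l$ is quadratic, and at polynomially small failure probability adaptivity saves a factor of order $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse linear classifier labels a point by the sign of a linear form in a few of its features. Finding these features from labels of chosen points is the support recovery problem of one-bit compressed sensing~\cite{BB08,ABK17,LM25}. When the labels come from a heterogeneous population, a more suitable model is a mixture of linear classifiers (MLC), in which each label is produced by one of $l$ classifiers and the learner is not told which~\cite{SIM14}. Gandikota, Mazumdar and Pal~\cite{GMP20} introduced the sparse query version of this model, which was studied further in~\cite{GMP21,Pol21}. Recently, Li and Mazumdar~\cite{LM26} lowered the number of measurements and brought the decoding time below the ambient dimension.

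Two questions remained. The correct dependence on $l$ was asked for in~\cite{GMP20}. Lower bounds, and the gap between adaptive and non-adaptive schemes, were left open in~\cite{LM26}. This paper answers both for the number of measurements. We improve each of the three schemes of~\cite{LM26} by a polynomial factor, keep the decoding sublinear, and prove that our three-stage and non-adaptive schemes are optimal up to constants.

\subsection{Formal problem: Support recovery from a mixture of sign measurements}

Write $[n]=\{1,\dots,n\}$, and let $\supp(v)$ be the set of nonzero positions of a vector $v$. We use the convention $\sign(0)=1$. The unknown is a collection $B=\{\beta_1,\dots,\beta_l\}\subset\mathbb{R}^n$ of \emph{candidate vectors}, each with at most $k$ nonzero entries. The parameters $n,k,l$ are known. Given a \emph{measurement vector} $v\in\mathbb{R}^n$, the oracle $\mathcal{O}$ draws a fresh uniform index $i\in[l]$ and answers $\sign(\langle v,\beta_i\rangle)$. An $r$-stage scheme submits its measurements in $r$ batches, and may use the answers to earlier batches to choose later ones. A one-stage scheme is called \emph{non-adaptive}.

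\begin{problem}[\cite{GMP20,LM26}]\label{prob}
Using at most $m$ queries to $\mathcal{O}$, output the sets $\supp(\beta_1),\dots,\supp(\beta_l)$ in some order.
\end{problem}

We work under the same condition as~\cite{GMP20,LM26}.

\begin{assumption}\label{ass}
No support $\supp(\beta_i)$ is contained in the union of the other $l-1$ supports.
\end{assumption}

Schemes may be randomized. A scheme has \emph{failure probability $1/\lambda$} if, for every $B$ that satisfies Assumption~\ref{ass}, its output is correct with probability at least $1-1/\lambda$. Nothing is assumed about the signs or magnitudes of the nonzero entries. Throughout, $\lambda\ge4$, $n\ge2$ and $k\le n$. Assumption~\ref{ass} forces $l\le n$.

\subsection{Contributions and techniques}

Table~\ref{tab} lists the results. Here and below, $Q:=kl\lambda\log_2 n$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
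Scheme & Li and Mazumdar~\cite{LM26} & This paper & Lower bound (this paper)\\
\midrule
Two-stage & $k^2l^4\log^2n\,\log Q$ & $kl^2\big(\log n+\log(2kl)\log(kl\lambda)\big)$ & $kl^2\log(n/k)$\\
Multi-stage & $kl^4\log(kl\lambda)\log n\,\log Q$ & $kl^2\log(n\lambda)$ & $kl^2\log(n/k)$\\
 & ($\lceil\log\log(kl)\rceil+3$ stages) & (three stages) & (any number of stages)\\
Non-adaptive & $k^3l^5\log^2n\,\log Q$ & $kl^2\log(n/k)+k^2l^2\log(l\lambda)$ & equal to the upper bound\\
\bottomrule
\end{tabular}
\caption{Numbers of measurements, up to constant factors. The lower bounds hold for $k\ge2$, $l\ge4$ and $n\ge8\max(k,l)$.}\label{tab}
\end{table}

Our \emph{two-stage scheme} (Section~\ref{sec:two}, Theorem~\ref{thm:two}) measures random pools of coordinates and correlates the answers with the contents of the pools. One measurement then contributes to the recovery of many candidate vectors at once.

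Our \emph{three-stage scheme} (Section~\ref{sec:three}, Theorem~\ref{thm:three}) removes the extra logarithm. It lets the second stage miss a $1/k$ fraction of the candidate vectors. Measurements that involve only the missed vectors have small variance, so these vectors are cheap to handle afterwards.

Our \emph{non-adaptive scheme} (Section~\ref{sec:one}, Theorem~\ref{thm:one}) uses the fact that the matrix of pair frequencies has rank at most $l$. A sample of its rows determines almost all of it, and only $\mathrm{poly}(l\lambda)$ entries must be estimated one by one. This is the reason that $\log(l\lambda)$ appears in the bound and not $\log(kl\lambda)$.

Our two \emph{lower bounds} (Section~\ref{sec:lower}, Theorems~\ref{thm:lowad} and~\ref{thm:lowna}) allow arbitrary real measurement vectors and arbitrary decoders. The first shows that, once a random sample of the candidate vectors is revealed, each answer carries only $O(1/l)$ bits about the others. The second builds instances in which only an $O(1/k^2)$ fraction of any non-adaptive design is informative.

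\paragraph{Comparison with the MLC schemes in \cite{LM26} and earlier work.}
To our knowledge, the bounds of~\cite{LM26} are the best known under Assumption~\ref{ass}. They improve on the $O(k^3l^6\log^2n)$ non-adaptive measurements of~\cite{GMP20}. The papers~\cite{GMP21,Pol21} address a more general problem, with arbitrary supports and noisy answers; the general bound of~\cite{GMP21} is quasi-polynomial in $l$.

We keep the outline of~\cite{GMP20,LM26}: find the relevant coordinates, group those that belong to a single vector, and attach the rest by means of pair statistics. In those papers every pair frequency is estimated from its own batch of about $l^2$ measurements. Sharing measurements among pairs is the main source of our savings. Up to logarithms, these are factors of $kl^2$, $l^2$ and $kl^3$ in the three rows of Table~\ref{tab}.

Our decoders have a parameter $\epsilon\in(0,1]$, which is any fixed constant in Table~\ref{tab}. With $\epsilon=1/\log Q$, each of our schemes is at least as good as its counterpart in~\cite{LM26} in measurements and in expected decoding time simultaneously. Our matrices are random, as in the multi-stage scheme of~\cite{LM26}, whereas the other two schemes there use fixed matrices. Our lower bounds cover both kinds.

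Several tools are borrowed. The search for the relevant coordinates is the non-binary prefix tree known from heavy hitters and noisy group testing; see~\cite[Appendix~D]{PST23}, and~\cite{Nak17,LM25} for fast one-bit decoding. Our correlations are rescaled biased Fourier coefficients~\cite[Chapter~8]{OD14}. Lemma~\ref{lem:sample} is the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95} in its matroid form~\cite{Kar98}. The adaptive lower bound uses the classical risk bound for Laplace's add-one estimator (see~\cite{KOPS15}). The non-adaptive one forces a query to contain two given coordinates and avoid many others, as in lower bounds for learning hidden graphs~\cite{AB19}. We prove the versions that we need.

\paragraph{Useful Notations.}
Let $U_i:=\supp(\beta_i)$, and let $U:=\bigcup_iU_i$ be the \emph{union support}. As in~\cite{LM26}, a \emph{singleton} is a coordinate that lies in exactly one $U_i$. Let $S$ be the set of singletons, and call $S_i:=S\cap U_i$ a \emph{class}. By Assumption~\ref{ass}, the $l$ classes are nonempty and partition $S$. Logarithms are natural, $e_j$ is the $j$-th unit vector, and $C$ is a sufficiently large absolute constant. Numbers of measurements are rounded up. We set
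\[
L:=\log(4kl),\qquad \delta:=\frac1{128kl},\qquad m_\epsilon:=kl^2\big(\epsilon^{-1}\log n+\log\lambda\big),\qquad t_\epsilon:=Q^\epsilon m_\epsilon .
\]

Decoding complexity is the expected number of arithmetic operations. The decoder can look up the random choices that define the measurements, and can list the nonzero positions of a column of the measurement matrix in time proportional to their number. A decoder gives up if a step is undefined, if it holds more than $kl$ coordinates or prefixes, or if a loop that extracts one set or one basis element per iteration runs more than $l$ times. None of this happens on the events on which we prove correctness.

All proofs are collected in Section~\ref{sec:app}.

\section{MLC: Two-stage scheme}\label{sec:two}

The first stage of this scheme finds $U$ and $S$. The second splits $S$ into classes and extends each class to a support.

All our measurements have the same form. To \emph{test} a pool $T\subseteq[n]$, we query a vector with fresh independent standard Gaussian entries on $T$ and zeros elsewhere. We record $Z=1$ if the answer is $-1$, and $Z=0$ otherwise. If $T$ misses $U_i$, the inner product with $\beta_i$ is zero. If not, it is a nondegenerate centered Gaussian. Hence
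\begin{equation}\label{eq:pool}
\Pr(Z=1\mid T)=\frac1{2l}\,\big|\{i:T\cap U_i\ne\varnothing\}\big| .
\end{equation}
In particular, the accidental zeros discussed in~\cite{LM26} have probability zero.

\begin{definition}\label{def:design}
Let $p\in[0,1)^n$ be a vector of \emph{rates}. A \emph{$p$-design of size $M$} tests $M$ independent pools $T_1,\dots,T_M$, each containing every $j$ independently with probability $p_j$. Rates that are not specified are zero. For $X\subseteq[n]$, let
\[
p(X):=\sum_{j\in X}p_j,\qquad w(X):=\prod_{j\in X}(1-p_j),\qquad
\phi_X(T):=\frac{w(X)-\one[T\cap X=\varnothing]}{w(X)(1-w(X))},
\]
where the last definition requires $p(X)>0$. From the outcomes $Z_1,\dots,Z_M$ we form, for $j\notin X$,
\[
\hat c(j):=\frac{2l}{M}\sum_{r=1}^MZ_r\,\phi_{\{j\}}(T_r),\qquad
\hat c(X,j):=-\frac{2l}{M}\sum_{r=1}^MZ_r\,\phi_X(T_r)\,\phi_{\{j\}}(T_r).
\]
\end{definition}

These numbers estimate the \emph{weighted frequencies}
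\[
c(j):=\sum_{i:\,j\in U_i}w(U_i\setminus\{j\}),\qquad
c(X,j):=\sum_{i:\,X\cup\{j\}\subseteq U_i}w\big(U_i\setminus(X\cup\{j\})\big).
\]
The term of index $i$ lies between $1-p(U_i)$ and $1$. We write $c(a,j)$ and $\hat c(a,j)$ when $X=\{a\}$, and call an estimate \emph{accurate} if its error is at most $1/10$.

\begin{lemma}\label{lem:est}
Let $X$ be a single coordinate or a subset of a class, let $j\notin X$, and let $p(X),p_j\in(0,1/2]$. Suppose that at most $l'$ supports contain a coordinate of positive rate, where $1\le l'\le l$. Then $\hat c(j)$ and $\hat c(X,j)$ fail to be accurate with probability at most
\[
2\exp\Big(-\frac{Mp_j}{8000\,ll'}\Big)\quad\text{and}\quad 2\exp\Big(-\frac{Mp(X)p_j}{8000\,ll'}\Big),
\]
respectively.
\end{lemma}

We take $l'=l$ except at one point in Section~\ref{sec:three}.

By~\eqref{eq:pool}, testing one pool $O(l)$ times gives a group test for $U$ with no false positives and a small constant rate of false negatives. Noisy group testing therefore finds $U$. At rate $1/(4k)$, the value $c(j)$ then separates the singletons from the rest of $U$. Both sets of measurements can be taken at the same time.

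\begin{lemma}\label{lem:first}
For every $\epsilon\in(0,1]$, there is a non-adaptive scheme with $O(m_\epsilon)$ measurements that finds $U$ and $S$ with probability at least $1-1/(2\lambda)$. Its decoding complexity is $O(t_\epsilon+kl^3\log(kl\lambda))$.
\end{lemma}

Next we look for the classes. Let $\Sigma:=\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$. The \emph{scale} of $S_i$ is the number $s\in\Sigma$ with $s/2<|S_i|\le s$. A class of scale $s$ tolerates a uniform rate of about $1/s$, and at this rate a pair statistic costs about $s^2l^2$ measurements. We reduce this by giving a higher rate to a small sample $A_s\subseteq S$. Pairs inside the sample are then cheap, and they reveal $X=S_i\cap A_s$. Since $p(X)$ is of constant order, comparing the other singletons with $X$ as a whole costs only about $sl^2$. Algorithm~\ref{alg:classes} does this at every scale.

\begin{algorithm}[h]
\caption{Finding classes in one stage}\label{alg:classes}
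\begin{algorithmic}[1]
\Require The singleton set $S$ and an integer $h\ge1$. Let $h_s:=\min(h,s)$.
\For{$s\in\Sigma$, in parallel}
\State Put each element of $S$ in $A_s$ independently with probability $h_s/s$.
\State Measure a design of size $C(h_s^2+s)l^2L$ with rate $1/(16h_s)$ on $A_s$ and $1/(8s)$ on $S\setminus A_s$.
\While{some $a\in A_s$ is not yet marked at this scale and has $\hat c(a)\ge0.6$}
\State Let $X:=\{a\}\cup\{a'\in A_s\setminus\{a\}:\hat c(a,a')\ge1/4\}$, and mark the elements of $X$.
\State If $h_s/4\le|X|\le2h_s$, report $X\cup\{j\in S\setminus A_s:\hat c(X,j)\ge1/4\}$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

A class $S_i$ of scale $s$ is \emph{well sampled} if $h_s/4\le|S_i\cap A_s|\le2h_s$.

\begin{lemma}\label{lem:classes}
The classes are well sampled independently, each with probability at least $1-2e^{-h/16}$. Given any outcome of the samples, with probability at least $1-\delta$, every set reported by Algorithm~\ref{alg:classes} is a class and every well sampled class is reported.
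\end{lemma}

A whole class can in turn play the role of $X$ when we attach the remaining coordinates. The class is needed only for decoding, so it may be learned in the same stage.

\begin{lemma}\label{lem:complete}
Suppose that $p_j=1/(8k)$ on $U\setminus S$ and that $1/80\le p(S_i)\le1/8$. For a $p$-design of size $Ckl^2L$, with probability at least $1-\delta/l$,
\begin{equation}\label{eq:complete}
U_i=S_i\cup\{j\in U\setminus S:\hat c(S_i,j)\ge1/4\}.
\end{equation}
\end{lemma}

The sizes of the classes are unknown after the first stage, so Algorithm~\ref{alg:two} prepares one such design for each scale.

\begin{algorithm}[h]
\caption{Two-stage scheme}\label{alg:two}
\begin{algorithmic}[1]
\State \emph{Stage 1.} Find $U$ and $S$ by Lemma~\ref{lem:first}.
\For{$\lceil2\log(2\lambda)/L\rceil$ independent copies, in parallel}
\State \emph{Stage 2.} Run Algorithm~\ref{alg:classes} with $h=\lceil48\log(8kl)\rceil$.
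\State \emph{Stage 2.} For each $s\in\Sigma$, measure a design of size $Ckl^2L$ with rate $1/(8s)$ on $S$ and $1/(8k)$ on $U\setminus S$.
\State Extend each distinct reported class by~\eqref{eq:complete}, using the design of its scale.
\EndFor
\State \Return the family of sets produced by a majority of the copies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1]$, Algorithm~\ref{alg:two} solves Problem~\ref{prob} in two stages with failure probability $1/\lambda$. It uses
\[
m=O\big(\epsilon^{-1}kl^2\log n+kl^2\log(2kl)\log(kl\lambda)\big)
\]
measurements and has decoding complexity $O(t_\epsilon+kl^4\log(2kl)\log(kl\lambda))$.
\end{theorem}

\section{MLC: Three-stage scheme}\label{sec:three}

The extra logarithm in Theorem~\ref{thm:two} has two causes. A full design is spent on each scale, and $h$ is large enough for all $l$ classes to be well sampled. One more stage removes both.

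First, the second stage can estimate, for every singleton, the size of its class. A single design in the third stage then suits all the classes.

\begin{lemma}\label{lem:size}
For each $s\in\Sigma$, measure a design of size $Csl^2L$ with rate $1/(8s)$ on $S$, and denote its estimates by $\hat c_s$. For $j\in S$, let $s(j)$ be the least $s$ with $\hat c_s(j)\ge3/4$, and put $p_j:=1/(40s(j))$. With probability at least $1-\delta$, these rates are defined and $1/80\le p(S_i)\le1/8$ for all $i$.
\end{lemma}

Second, we let $h$ depend on $k$ alone, and accept that some classes are missed.

\begin{lemma}\label{lem:few}
If $h=\lceil48\log(8k)\rceil$, then with probability at least $1-4\delta$ at most $l/k$ classes are not well sampled.
\end{lemma}

Suppose that $l'\le l/k$ classes are missed. A pool drawn from their union meets at most $l'$ supports. By Lemma~\ref{lem:est}, all the pairs in this union can be examined with $O(k^2ll'L)=O(kl^2L)$ measurements. This leads to Algorithm~\ref{alg:three}.

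\begin{algorithm}[h]
\caption{Three-stage scheme}\label{alg:three}
\begin{algorithmic}[1]
\State \emph{Stage 1.} Find $U$ and $S$ by Lemma~\ref{lem:first}.
\For{$\lceil2\log(2\lambda)/L\rceil$ independent copies, in parallel}
\State \emph{Stage 2.} Run Algorithm~\ref{alg:classes} with $h=\lceil48\log(8k)\rceil$, and find the rates $p_j$ of Lemma~\ref{lem:size}.
\State Let $S'$ be the set of singletons in no reported set, and let $l'$ be $l$ minus the number of distinct reported sets. Give up this copy unless $0\le l'\le l/k$ and $p(S)\le l$.
\State \emph{Stage 3.} If $l'\ge1$, measure a design of size $Ck^2ll'L$ with rate $1/(4k)$ on $S'$.\label{line:left}
\State \emph{Stage 3.} Measure a design of size $Ckl^2L$ with rates $p_j$ on $S$ and $1/(8k)$ on $U\setminus S$.\label{line:ext}
\State While some $a\in S'$ is in no reported set, report $\{a\}\cup\{j\in S'\setminus\{a\}:\hat c(a,j)\ge1/4\}$, using the design of line~\ref{line:left}.\label{line:rest}
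\State Extend each distinct reported class by~\eqref{eq:complete}, using the design of line~\ref{line:ext}.
\EndFor
\State \Return the family of sets produced by a majority of the copies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1]$, Algorithm~\ref{alg:three} solves Problem~\ref{prob} in three stages with failure probability $1/\lambda$. It uses
\[
m=O\big(kl^2(\epsilon^{-1}\log n+\log\lambda)\big)
\]
measurements and has decoding complexity $O(t_\epsilon+kl^4\log(2kl)\log(kl\lambda))$.
\end{theorem}

\section{MLC: Non-adaptive scheme}\label{sec:one}

A design with rate $1/(4k)$ on all of $[n]$ needs no knowledge of $U$. For $a\in S_i$ and $j\ne a$, it satisfies
\begin{equation}\label{eq:anchor}
c(a,j)\ge3/4\ \text{ if }j\in U_i,\qquad c(a,j)=0\ \text{ otherwise.}
\end{equation}
Together with Lemma~\ref{lem:first}, a union bound over the pairs in $U$ already gives a non-adaptive scheme with $O(m_\epsilon+k^2l^2\log(kl\lambda))$ measurements. To reach the optimum, we shrink the set over which the union bound is taken.

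Let $\pi_j:=(\one[j\in U_i])_{i\in[l]}\in\mathbb{R}^l$ be the \emph{pattern} of coordinate $j$. The number of supports that contain both $j$ and $j'$ is $F(j,j'):=\langle\pi_j,\pi_{j'}\rangle$. A few exact rows of this Gram matrix determine many others.

\begin{lemma}\label{lem:gram}
Let $G$ be a set of coordinates with linearly independent patterns. Put $\Gamma:=(F(a,a'))_{a,a'\in G}$ and $f_j:=(F(a,j))_{a\in G}$. Then $\pi_j$ lies in the span of $\{\pi_a:a\in G\}$ if and only if $F(j,j)=f_j^T\Gamma^{-1}f_j$. In that case, $F(j,j')=f_j^T\Gamma^{-1}f_{j'}$ for every $j'$. (For empty $G$, the right-hand sides are zero.)
\end{lemma}

\begin{example}
Let $l=3$, and let $G$ consist of two coordinates with patterns $(1,1,0)$ and $(0,1,1)$. Another coordinate $j$ with pattern $(1,1,0)$ has $f_j=(2,1)$ and $f_j^T\Gamma^{-1}f_j=2=F(j,j)$. Its whole row of $F$ is therefore known without further measurements. A coordinate with pattern $(1,0,0)$ has $f_j=(1,0)$ and $f_j^T\Gamma^{-1}f_j=2/3<1$, so it remains unresolved.
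\end{example}

Since the patterns lie in a space of dimension $l$, a random sample leaves few coordinates unresolved.

\begin{lemma}[cf.~\cite{KKT95,Kar98}]\label{lem:sample}
Let $V\subseteq[n]$, and let $A$ contain each coordinate independently with probability $\rho>0$. The expected number of $j\in V$ for which $\pi_j$ lies outside the span of $\{\pi_a:a\in A\cap V\}$ is at most $l/\rho$.
\end{lemma}

We apply this several times, and each application replaces our bound on the number of unresolved coordinates by its square root. The samples are drawn from $[n]$ in advance, so only the decoding is sequential. Define
\[
z_r:=(kl)^{2^{-r}/16}\quad(r\ge0),\qquad R:=\min\{r\ge0:z_r<32l\lambda\}.
\]
Algorithms~\ref{alg:onemeas} and~\ref{alg:onedec} give the measurements and the decoder.

\begin{algorithm}[h]
\caption{Non-adaptive scheme: Measurements}\label{alg:onemeas}
\begin{algorithmic}[1]
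\State Take the measurements of Lemma~\ref{lem:first}.
\For{$r=0,\dots,R-1$}
\State Put each element of $[n]$ in $A_r$ independently with probability $z_r^{-5}$.
\State Measure a design $D_r$ of size $Ck^2l^4z_r^{-3}\log z_r$, with rate $z_r^3/(8kl)$ on $A_r$ and $1/(8kl)$ elsewhere.
\EndFor
\State Measure a design $D_R$ of size $Ck^2l^2\log(l\lambda)$ with rate $1/(4k)$ on $[n]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Non-adaptive scheme: Decoding}\label{alg:onedec}
\begin{algorithmic}[1]
\State Find $U$ and $S$ by Lemma~\ref{lem:first}, and set $V_0:=U$.
\For{$r=0,\dots,R-1$}
\State For $j\in V_r$ and $a\in A_r\cap V_r$ with $a\ne j$, obtain $F(j,j)$ and $F(a,j)$, when they are needed, by rounding the estimates $\hat c(j)$ and $\hat c(a,j)$ of $D_r$.
\State Scan $A_r\cap V_r$, and use Lemma~\ref{lem:gram} to select greedily a subset $G_r$ whose patterns form a basis of the span of $\{\pi_a:a\in A_r\cap V_r\}$.
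\State Use Lemma~\ref{lem:gram} to find the set $V_{r+1}$ of all $j\in V_r$ with $\pi_j$ outside this span.
\EndFor
\While{some $a\in S$ is in no output set}
\State Output the set that consists of $a$ and all $j\in U\setminus\{a\}$ that pass the following test.
\State If $a,j\in V_R$, the test is $\hat c(a,j)\ge1/4$ in $D_R$.
\State Otherwise, take the largest $r$ with $a,j\in V_r$. The test is $F(a,j)\ge1$, where $F(a,j)$ is computed from $G_r$ by Lemma~\ref{lem:gram}.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1]$, Algorithms~\ref{alg:onemeas} and~\ref{alg:onedec} solve Problem~\ref{prob} non-adaptively with failure probability $1/\lambda$. They use
\[
m=O\big(\epsilon^{-1}kl^2\log n+k^2l^2\log(l\lambda)\big)
\]
measurements and have decoding complexity $O(t_\epsilon+k^2l^4\log(l\lambda))$.
\end{theorem}

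\section{MLC: Lower bounds}\label{sec:lower}

In this section, $k\ge2$, $l\ge4$ and $n\ge8\max(k,l)$.

Counting one bit per answer gives a lower bound of order $kl\log(n/k)$. We gain another factor of $l$ by revealing about $l/2$ randomly drawn candidate vectors after the scheme has run. For each query that was made, the revealed vectors are a random sample of those that could have answered it. They predict the law of the answer to within divergence $O(1/l)$. Yet at least half of the entropy of $B$ remains.

\begin{theorem}\label{thm:lowad}
Every scheme that solves Problem~\ref{prob} under Assumption~\ref{ass} with failure probability $1/4$, in any number of stages, uses $m\ge\frac1{32}kl^2\log(n/k)$ measurements. This holds even if all candidate vectors lie in $\{0,1\}^n$.
\end{theorem}

For non-adaptive schemes, let half of the candidate vectors share $k-2$ coordinates with large entries. Each of them also has a singleton, and exactly one of them has a tiny entry at a further coordinate $t$. To learn which one, a query must avoid the shared coordinates and contain both $t$ and a relevant singleton. The other half of the vectors are dominated by $t$, with both signs, so the answer to any such query is noisy.

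\begin{theorem}\label{thm:lowna}
Every non-adaptive scheme that solves Problem~\ref{prob} under Assumption~\ref{ass} with failure probability $1/\lambda$ uses $m\ge\frac1{700}k^2l^2\log(l\lambda)$ measurements.
\end{theorem}

Since $kl^2\log n\le kl^2\log(n/k)+k^2l^2$, these two theorems match Theorems~\ref{thm:three} and~\ref{thm:one} with constant $\epsilon$.

\begin{corollary}
The optimal number of non-adaptive measurements is
\[
\Theta\big(kl^2\log(n/k)+k^2l^2\log(l\lambda)\big).
\]
If $k\le n^\alpha$ for a constant $\alpha<1$ and $\lambda\le n^{O(1)}$, the optimal number of adaptive measurements is $\Theta(kl^2\log n)$, and three stages attain it. If moreover $\lambda=n^{\Theta(1)}$, the ratio of the two optima is $\Theta(k)$.
\end{corollary}

\section{Future work}

Our two-stage bound is optimal when $\log(n/k)$ is at least of order $\log(kl)\log(kl\lambda)$. We do not know whether two stages attain the adaptive optimum for smaller $n$. The instances behind Theorem~\ref{thm:lowna} have entries of very different magnitudes, so the non-adaptive complexity may be lower for binary vectors. The optimal size of a single deterministic matrix that serves every $B$ also remains open.

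\section{Appendices}\label{sec:app}

One observation is used in all the running time bounds. The function $\phi_{\{j\}}(T)$ is a constant plus a multiple of $\one[j\in T]$. So, for fixed $X\subseteq V$, all the values $\hat c(j)$ and $\hat c(X,j)$ with $j\in V$ can be computed by reading the $M$ outcomes and the nonzero positions in the columns of $V$. We call this a \emph{pass} over $V$. If $V$ does not depend on the pools of the design, a pass has expected cost
\begin{equation}\label{eq:pass}
O\big(|V|+M+Mp(V)\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
Put $\theta(X):=w(X)(1-w(X))$. Then $\E\phi_X=0$, $\E\phi_X^2=1/\theta(X)$ and $|\phi_X|\le1/\theta(X)$. Since $p(X)\le1/2$, we have $w(X)\ge1/2$ and $1-w(X)\ge1-e^{-p(X)}\ge p(X)/2$. Thus $\theta(X)\ge p(X)/4$. The same holds for $\{j\}$, and $\phi_X$ and $\phi_{\{j\}}$ are independent.

Let $Y:=-2lZ\phi_X\phi_{\{j\}}$. By~\eqref{eq:pool}, $\E[2lZ\mid T]=l-\sum_i\one[T\cap U_i=\varnothing]$. Therefore
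\[
\E Y=\sum_{i=1}^l\E\big[\phi_X\phi_{\{j\}}\one[T\cap U_i=\varnothing]\big].
\]
Each $U_i$ either contains $X$ or is disjoint from it. If $X\cap U_i=\varnothing$, then $\phi_X$ is independent of the other two factors, and the term vanishes. It vanishes in the same way if $j\notin U_i$. If $X\cup\{j\}\subseteq U_i$, then $\phi_X\phi_{\{j\}}=1/w(X\cup\{j\})$ on the event $T\cap U_i=\varnothing$, which has probability $w(U_i)$. Hence $\E Y=c(X,j)$.

Let $\Theta:=\theta(X)\theta(\{j\})\ge p(X)p_j/16$. We have $|Y-\E Y|\le4l/\Theta$. Also $\E[Z\mid T]\le l'/(2l)$, so $\E Y^2\le2ll'/\Theta$. By Bernstein's inequality, the mean of $M$ independent copies of $Y$ deviates by more than $1/10$ with probability at most
\[
2\exp\Big(-\frac{M/100}{4ll'/\Theta+4l/(15\Theta)}\Big)\le2\exp\Big(-\frac{M\Theta}{500\,ll'}\Big).
\]
This proves the second bound. For the first, take $Y:=2lZ\phi_{\{j\}}$ and $\Theta:=\theta(\{j\})$. Since $\phi_{\{j\}}=-1/w(\{j\})$ when $j\notin T$, the same computation gives $\E Y=c(j)$, and the same tail bound applies.
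\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}
\begin{proof}
\emph{Union support.} Let $b:=\lceil Q^\epsilon\rceil\ge2$, $D:=\lceil\log_bn\rceil$ and $J:=\lceil4\log(4\lambda klbD)\rceil$. Identify the coordinates with distinct strings of $D$ digits in base $b$. Call a string \emph{active} if it is a prefix of an element of $U$. At most $kl$ strings of each length are active.

For each $d\in[D]$, repeat the following $J$ times independently. Assign every string of length $d$ to one of $8kl$ buckets, uniformly and independently. For each bucket, test $6l$ times the pool of all coordinates whose prefix of length $d$ lies in that bucket. Call the bucket \emph{positive} if one of these tests gives $Z=1$.

By~\eqref{eq:pool}, the bucket of an active string is positive with probability at least $1-(1-\frac1{2l})^{6l}\ge7/8$. The bucket of an inactive string can be positive only if it also holds an active string, which has probability at most $1/8$. \emph{Accept} a string if more than half of its $J$ buckets are positive. By Hoeffding's inequality, a fixed string is misclassified with probability at most $e^{-2J(3/8)^2}\le e^{-J/4}$.

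The decoder starts from the empty string. At each length, it keeps the accepted one-digit extensions of the strings kept at the previous length. The active strings have at most $klbD$ such extensions in total. With probability at least $1-1/(4\lambda)$, all of them are classified correctly, and the decoder then returns $U$.

\emph{Singletons.} Also measure a design of size $Ckl^2\log(kl\lambda)$ with rate $1/(4k)$ on $[n]$. Here $p(U_i)\le1/4$. So $c(j)\le1$ for $j\in S$, and $c(j)\ge3/2$ for $j\in U\setminus S$. By Lemma~\ref{lem:est}, with probability at least $1-1/(4\lambda)$, all $\hat c(j)$ with $j\in U$ are accurate. Then $S=\{j\in U:\hat c(j)<5/4\}$.

\emph{Cost.} We have $b\le2Q^\epsilon$ and $D\le2\log_2n$, so $J=O(\log Q)$. Also $D\le1+\log n/(\epsilon\log Q)$ and $\log Q=O(\log(n\lambda))$. The first part thus uses $48kl^2DJ=O(m_\epsilon)$ measurements and $O(m_\epsilon+klbDJ)=O(t_\epsilon)$ operations. The second uses $O(m_\epsilon)$ measurements and one pass over at most $kl$ coordinates, which costs $O(kl^3\log(kl\lambda))$ by~\eqref{eq:pass}.
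\end{proof}

\subsection{Proof of Lemma~\ref{lem:classes}}
\begin{proof}
Let $S_i$ have scale $s$. If $s\le h$, then $A_s=S$ and the class is well sampled. Otherwise, $|S_i\cap A_s|$ is binomial with mean in $(h/2,h]$. By the Chernoff bounds, it is below $h/4$ with probability at most $e^{-h/16}$, and above $2h$ with probability at most $e^{-h/3}$. The classes are disjoint, which gives independence.

Now fix the samples. At each scale $s$, consider the following estimates:
\begin{itemize}
\item $\hat c(a)$ and $\hat c(a,a')$, for distinct $a,a'\in A_s$;
\item $\hat c(S_i\cap A_s,j)$, for $j\in S\setminus A_s$ and all $i$ with $h_s/4\le|S_i\cap A_s|\le2h_s$.
\end{itemize}
In the first case, $p_ap_{a'}=1/(256h_s^2)$. In the second, $p(S_i\cap A_s)\in[1/64,1/8]$ and $p_j=1/(8s)$. There are $O((kl)^3)$ such estimates over all scales. By Lemma~\ref{lem:est}, for large $C$ they are all accurate with probability at least $1-\delta$. Assume that they are.

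Suppose the loop at scale $s$ selects $a\in S_i$. Then $c(a)=w(U_i\setminus\{a\})\ge1/2$. For any $X\subseteq S_i$ that contains $a$, and any $j\in S\setminus X$, it follows that
\[
c(X,j)\ge c(a)\ge1/2\ \text{ if }j\in S_i,\qquad c(X,j)=0\ \text{ otherwise.}
\]
The threshold $1/4$ therefore gives $X=S_i\cap A_s$, and if a set is reported, it is $S_i$.

Finally, let $S_i$ be well sampled and have scale $s$. Then $S_i\cap A_s$ is nonempty, and $p(U_i)\le1/8+1/8$ in the design of scale $s$. Every $a\in S_i\cap A_s$ thus has $\hat c(a)\ge3/4-1/10>0.6$. These elements are marked only when one of them is selected. So one of them is selected, and $S_i$ is reported.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}
\begin{proof}
We have $p(U_i)\le1/4$. For $j\in U\setminus S$, the value $c(S_i,j)$ is therefore at least $3/4$ if $j\in U_i$, and zero otherwise. Moreover, $p(S_i)p_j\ge1/(640k)$. By Lemma~\ref{lem:est}, for large $C$, the at most $kl$ estimates $\hat c(S_i,j)$ are all accurate with probability at least $1-\delta/l$.
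\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
\emph{Correctness.} The first stage fails with probability at most $1/(2\lambda)$. Condition on its success, and consider one copy. Some class is not well sampled with probability at most $2l(8kl)^{-3}\le\delta$. The conclusion of Lemma~\ref{lem:classes} fails with probability at most $\delta$. A class of scale $s$ has $p(S_i)\in(1/16,1/8]$ in the design used to extend it. By Lemma~\ref{lem:complete}, identity~\eqref{eq:complete} then holds for all $i$, except with probability $\delta$. So a copy fails with probability at most $3\delta\le1/(16kl)$.

Let $N:=\lceil2\log(2\lambda)/L\rceil$ be the number of copies. At least half of them fail with probability at most
\begin{equation}\label{eq:boost}
2^N(16kl)^{-N/2}=e^{-NL/2}\le\frac1{2\lambda}.
\end{equation}

\emph{Number of measurements.} We have $\sum_{s\in\Sigma}s\le4k$, $h_s^2\le hs$, and $h,|\Sigma|=O(L)$. One copy thus uses $O(kl^2L^2)$ measurements. Since $NL=O(\log(kl\lambda))$, the total is $O(m_\epsilon+kl^2L\log(kl\lambda))$.

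\emph{Decoding complexity.} At scale $s$, Algorithm~\ref{alg:classes} makes $O(l)$ passes over $S$, and $\E\,p(S)\le kl/s$. By~\eqref{eq:pass}, these cost $O(kl^4L(1+h_s^2/s))$. Since $\sum_sh_s^2/s\le4h$, all scales together cost $O(kl^4L^2)$. Extending a class takes one pass over $S_i\cup(U\setminus S)$, a set of total rate at most $l$, and costs $O(kl^3L)$. The majority is found by sorting and comparing the outputs, at lower cost. Summing over the $N$ copies and adding the first stage gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}
\begin{proof}
By Lemma~\ref{lem:est}, all $\hat c_s(j)$ with $s\in\Sigma$ and $j\in S$ are accurate with probability at least $1-\delta$. Assume that they are, and let $j\in S_i$. The target of $\hat c_s(j)$ is $(1-\frac1{8s})^{|S_i|-1}$.

When $s$ is the scale of $S_i$, this target is at least $7/8$, so $\hat c_s(j)\ge3/4$. Hence $s(j)$ is defined and $s(j)<2|S_i|$. Conversely, $\hat c_s(j)\ge3/4$ implies $\exp(-(|S_i|-1)/(8s))\ge0.65$, and so $|S_i|\le1+3.5s\le5s$. We conclude that $1/(80|S_i|)\le p_j\le1/(8|S_i|)$. Now sum over $j\in S_i$.
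\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}
\begin{proof}
By Lemma~\ref{lem:classes}, the classes fail to be well sampled independently, each with probability at most $\xi:=2(8k)^{-3}$. Let $u:=\lfloor l/k\rfloor+1$. At least $u$ of them fail with probability at most
\[
\binom lu\xi^u\le(ek\xi)^u\le(64k^2)^{-u}\le\frac1{32k^2\,2^u}\le\frac1{32kl}=4\delta,
\]
where we used $2^u\ge u\ge l/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
\emph{Correctness.} Condition on the success of the first stage, and consider one copy. With probability at least $1-6\delta$, the conclusions of Lemmas~\ref{lem:classes}, \ref{lem:size} and~\ref{lem:few} all hold. Condition on such an outcome of the second stage. Then $S'$ is the union of exactly $l'\le l/k$ classes and $p(S)\le l/8$, so the copy is not given up.

Suppose $l'\ge1$. As $S'$ consists of singletons, exactly $l'$ supports meet it. We apply Lemma~\ref{lem:est} with this $l'$ to the design of line~\ref{line:left}. With probability at least $1-\delta$, all $\hat c(a,j)$ with distinct $a,j\in S'$ are accurate. The target $c(a,j)$ is at least $3/4$ within a class and zero across classes. So line~\ref{line:rest} reports precisely the missing classes.

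By Lemma~\ref{lem:complete}, the design of line~\ref{line:ext} satisfies~\eqref{eq:complete} for all $i$, except with probability $\delta$. A copy therefore fails with probability at most $8\delta=1/(16kl)$. By~\eqref{eq:boost} and Lemma~\ref{lem:first}, the scheme fails with probability at most $1/\lambda$.

\emph{Number of measurements.} Now $h,|\Sigma|=O(\log(2k))$, so $\sum_s(h_s^2+s)\le h^2|\Sigma|+4k=O(k)$. The second stage of a copy thus uses $O(kl^2L)$ measurements. So does the third, because $l'\le l/k$ whenever it is run. The total over the first stage and all $N$ copies is $O(m_\epsilon+kl^2NL)=O(m_\epsilon)$.

\emph{Decoding complexity.} Algorithm~\ref{alg:classes} costs $O(kl^4L^2)$, as before. Lemma~\ref{lem:size} needs one pass of cost $O(kl^3L)$ for each scale. The two designs of the third stage have size $O(kl^2L)$ and total rate $O(l)$, and each needs at most $l$ passes. A copy therefore costs $O(kl^4L^2)$, and the bound follows as in Theorem~\ref{thm:two}.
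\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}
\begin{proof}
Let $W$ be the matrix with columns $\pi_a$, $a\in G$. Then $\Gamma=W^TW$ and $f_j=W^T\pi_j$. Hence $f_j^T\Gamma^{-1}f_{j'}=\langle\Pi\pi_j,\pi_{j'}\rangle$, where $\Pi=W(W^TW)^{-1}W^T$ is the orthogonal projection onto the span. Both claims follow, since $\langle\Pi\pi_j,\pi_j\rangle=\|\pi_j\|^2$ exactly when $\Pi\pi_j=\pi_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
Scan $V$ in increasing order. Call $j$ \emph{new} if $\pi_j$ lies outside the span of the patterns of the earlier elements of $A\cap V$. Every coordinate counted in the lemma is new. The event that $j$ is new is independent of the event $j\in A$. The new elements of $A$ have linearly independent patterns, so there are at most $l$ of them. Thus $\rho\sum_{j\in V}\Pr(j\text{ is new})\le l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
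\begin{proof}
\emph{Correctness.} For the analysis, define $V_0:=U$ and $V_1,\dots,V_R$ from the true patterns. Then $V_r$ depends only on $B$ and $A_0,\dots,A_{r-1}$. Note that $|V_0|\le kl=z_0^{16}$.

Fix $r<R$ and write $z:=z_r$. Condition on $A_0,\dots,A_{r-1}$, and suppose that $|V_r|\le z^{16}$. We have $l\le z$ and $kl\ge z^{16}$. So $k\ge z^{15}$, and all rates in $D_r$ are at most $1/8$. Each of the following events fails with probability at most $1/z$.
\begin{enumerate}
\item[(i)] $|U_i\cap A_r|\le k/z^3$ for all $i$. By Markov's inequality, this fails with probability at most $l/z^2$.
\item[(ii)] $|V_{r+1}|\le z^8=z_{r+1}^{16}$. By Lemma~\ref{lem:sample} and Markov's inequality, this fails with probability at most $l/z^3$.
\item[(iii)] In $D_r$, the estimates $\hat c(j)$ and $\hat c(a,j)$ are accurate for all $j\in V_r$ and $a\in(A_r\cap V_r)\setminus\{j\}$. There are at most $2z^{32}$ of these, and $p_ap_j\ge z^3/(64k^2l^2)$. Given $A_r$, Lemma~\ref{lem:est} bounds the failure probability of each by $2z^{-C/512000}$, which suffices for large $C$.
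\end{enumerate}
Under (i), $p(U_i)\le1/(4l)$ for all $i$. Each weighted frequency is then a sum of at most $l$ terms from $[1-1/(4l),1]$, so it is within $1/4$ of the corresponding entry of $F$. Under (iii), its estimate is within $0.35$ of that entry, and rounding is exact. By Lemma~\ref{lem:gram}, a decoder that holds $V_r$ finds a basis $G_r$ and the true set $V_{r+1}$.

Since $z_{r-1}=z_r^2\ge2z_r$ for $1\le r<R$, the probability that any of these events fails is at most
\[
\sum_{r<R}\frac3{z_r}\le\frac6{32l\lambda}\le\frac1{4\lambda}.
\]
If none fails, then $|V_R|\le z_R^{16}<(32l\lambda)^{16}$. This also holds when $R=0$. The design $D_R$ is independent of $V_R$. By Lemma~\ref{lem:est}, its estimates $\hat c(a,j)$ for distinct $a,j\in V_R$ are then all accurate, except with probability $1/(4\lambda)$. Lemma~\ref{lem:first} fails with probability at most $1/(2\lambda)$.

Assume that none of these failures occurs. Let $a\in S_i$ and $j\in U\setminus\{a\}$. If $a,j\in V_R$, then by~\eqref{eq:anchor} $j$ passes the test exactly when $j\in U_i$. Otherwise, let $r<R$ be the largest index with $a,j\in V_r$. One of $a,j$ is not in $V_{r+1}$, so its pattern is spanned by those of $G_r$. Both $f_a$ and $f_j$ are known, and Lemma~\ref{lem:gram} gives $F(a,j)=\one[j\in U_i]$. The set output for $a$ is thus $U_i$. Every class is nonempty and meets only its own support, so each support is output exactly once.

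\emph{Number of measurements.} For $r<R$, the inequality $l\le z_r$ shows that $D_r$ has size $O(k^2l^2z_r^{-1}\log z_r)$. These sizes sum to $O(k^2l^2)$. Adding $D_R$ and Lemma~\ref{lem:first} gives $O(m_\epsilon+k^2l^2\log(l\lambda))$.

\emph{Decoding complexity.} If $R\ge1$, then $l\le k$, and so $R=O(k)$. Step $r$ of the loop makes one pass over $U$ for the diagonal of $F$, and one for each element added to $G_r$. Here $\E\,p(U)\le1$, so by~\eqref{eq:pass} all these passes cost $O(k^2l^3)$. The linear algebra costs $O(kl^3+l^4)$ per step. The final loop makes at most $l$ passes over $U$ in $D_R$, each of cost $O(k^2l^3\log(l\lambda))$. It also evaluates at most $kl^2$ bilinear forms, each in time $O(l^2)$. With Lemma~\ref{lem:first}, the total is $O(t_\epsilon+k^2l^4\log(l\lambda))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowad}}
\begin{proof}
Let $d(x\|q)$ be the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $q$. We use the standard bound
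\begin{equation}\label{eq:chi}
d(x\|q)\le\frac{(x-q)^2}{q(1-q)}=\frac{x^2}{q}+\frac{(1-x)^2}{1-q}-1 .
\end{equation}
If $K\sim\mathrm{Bin}(r,x)$ and $x>0$, then $\E\frac1{K+1}=\frac{1-(1-x)^{r+1}}{(r+1)x}\le\frac1{(r+1)x}$. Applying this to $K$ and to $r-K$ in~\eqref{eq:chi} gives, for all $x\in[0,1]$,
\begin{equation}\label{eq:laplace}
\E\,d\Big(x\,\Big\|\,\frac{K+1}{r+2}\Big)\le\frac{r+2}{r+1}\big(x+(1-x)\big)-1=\frac1{r+1}.
\end{equation}

\emph{The instance.} Fix $k-1$ disjoint blocks in $[n]\setminus[l]$, each of size $N:=\lfloor(n-l)/(k-1)\rfloor$. Since $n\ge8\max(k,l)$, we have $N\ge\lfloor7n/(8k)\rfloor\ge\max(7,\sqrt{n/k})$. Let $\beta_i\in\{0,1\}^n$ have a one at coordinate $i$ and at one uniform position in each block, with all choices independent. Assumption~\ref{ass} holds. Coordinate $i$ identifies $\beta_i$, so the unordered supports determine the ordered tuple $B$.

Let $r:=\lfloor l/2\rfloor$. Draw $i_1,\dots,i_r$ uniformly from $[l]$ with replacement, independently of $B$ and of the whole run of the scheme. Let $\mathcal G$ consist of these indices, the vectors $\beta_{i_1},\dots,\beta_{i_r}$, and the random seed of the scheme. We may assume that exactly $m$ queries $v_1,\dots,v_m$ are made, with answers $y=(y_1,\dots,y_m)$.

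\emph{Information gained.} Define
\[
x_t:=\frac{|\{i\in[l]:\langle v_t,\beta_i\rangle<0\}|}{l},\qquad
K_t:=|\{u\in[r]:\langle v_t,\beta_{i_u}\rangle<0\}|,\qquad q_t:=\frac{K_t+1}{r+2}.
\]
Given $B$, $\mathcal G$ and the earlier answers $y_{<t}$, the answer $y_t$ is $-1$ with probability $x_t$. The number $q_t$ is a function of $\mathcal G$ and $y_{<t}$. Conditional mutual information is at most the expected divergence from any law that depends only on the conditioning variables. Hence
\[
I(B;y_t\mid\mathcal G,y_{<t})\le\E\,d(x_t\|q_t).
\]
Given $B$, the seed and $y_{<t}$, the indices $i_u$ are still independent and uniform, so $K_t\sim\mathrm{Bin}(r,x_t)$. By~\eqref{eq:laplace} and the chain rule,
\[
I(B;y\mid\mathcal G)\le\frac m{r+1}\le\frac{2m}l .
\]

\emph{Information needed.} Given $\mathcal G$, at least $l/2$ vectors are unrevealed. So $B$ is uniform on a set of size at least $e^H$, where $H:=\frac l2(k-1)\log N\ge2\log7\ge4\log2$. Apply Fano's inequality for each value of $\mathcal G$ and average. This gives $\frac34H\le I(B;y\mid\mathcal G)+\log2$, and therefore $2m/l\ge H/2$. Finally,
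\[
m\ge\frac{l^2(k-1)\log N}{8}\ge\frac{kl^2\log(n/k)}{32}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowna}}
\begin{proof}
\emph{The instances.} Let $g:=\lfloor l/2\rfloor\ge2$. Choose distinct coordinates $b_1,\dots,b_{k-2},t,a_1,\dots,a_l$ uniformly at random, and call this choice the \emph{placement}. For $u\in[g]$ and $\eta>0$, instance $u$ consists of the vectors
\[
\beta_i:=\sum_{r=1}^{k-2}\eta^re_{b_r}+\eta^{k-1}e_{a_i}+\one[i=u]\,\eta^ke_t\quad(i\le g),\qquad
\beta_i:=(-1)^ie_t+\eta\,e_{a_i}\quad(i>g).
\]
They are $k$-sparse, and $a_i$ is a singleton of $\beta_i$. For a given placement, the supports determine $u$ and do not depend on $\eta$.

Fix a vector $v$. For all small enough $\eta$, $\sign(\langle v,\beta_i\rangle)$ is the sign of the first nonzero entry in the list
\[
\big(v_{b_1},\dots,v_{b_{k-2}},\,v_{a_i},\,\one[i=u]v_t\big)\quad(i\le g),\qquad\big((-1)^iv_t,\,v_{a_i}\big)\quad(i>g),
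\]
and it is $1$ if the list is zero. Let $P_u$ be the joint law of the placement, the seed of the scheme and the answers when the oracle follows this limiting rule. For each seed there are finitely many queries and placements, so the rule is exact for all small enough $\eta$. By bounded convergence, the scheme succeeds under $P_u$ with probability at least $1-1/\lambda$.

\emph{Divergence needed.} Let $\mathcal E_u$ be the event that the output is the family of supports of instance $u$. These events are disjoint and $P_1(\mathcal E_1)\ge1-1/\lambda$. So some $u\ne1$ has $P_1(\mathcal E_u)\le1/((g-1)\lambda)$. Fix this $u$, and recall that $P_u(\mathcal E_u)\ge3/4$. By data processing, the bound $d(x\|q)\ge x\log(1/q)-\log2$, and $\lambda\ge4$,
\begin{equation}\label{eq:need}
\KL(P_u\|P_1)\ge\tfrac34\log((g-1)\lambda)-\log2\ge\tfrac14\log((g-1)\lambda)\ge\tfrac1{12}\log(l\lambda).
\end{equation}
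The last step uses $g-1\ge l/5$, which gives $((g-1)\lambda)^3\ge16(g-1)\lambda\ge l\lambda$.

\emph{Divergence available.} Fix the seed, the placement and one query $v$. Let $x_u$ and $x_1$ be the probabilities of the answer $-1$ in instances $u$ and $1$. The two instances differ only in $\beta_1$ and $\beta_u$. If $v_t=0$, or if some $v_{b_r}\ne0$, then neither of these vectors changes its answer. If $v_{a_1}=v_{a_u}=0$, they exchange their answers. Thus $x_u=x_1$, unless
\begin{equation}\label{eq:inform}
\supp(v)\cap\{b_1,\dots,b_{k-2},t,a_i\}=\{t,a_i\}\quad\text{for some }i\in\{1,u\}.
\end{equation}
If~\eqref{eq:inform} holds for $i$, then $\beta_i$ gives the same answer in both instances, so $|x_u-x_1|\le1/l$. Moreover, $v_t\ne0$, so each answer is given by at least $\lfloor(l-g)/2\rfloor\ge l/6$ of the last $l-g$ vectors. Hence $x_1\in[1/6,5/6]$, and~\eqref{eq:chi} yields $d(x_u\|x_1)\le36/(5l^2)$.

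Because the scheme is non-adaptive, $v$ is independent of the placement. For fixed $i$, the $k$ coordinates in~\eqref{eq:inform} are exchangeable. Each of their $\binom k2$ pairs is therefore equally likely to be their intersection with $\supp(v)$. So~\eqref{eq:inform} has probability at most $2/\binom k2\le8/k^2$.

The seed and the placement have the same law under $P_u$ and $P_1$, and given them the answers are independent. It follows that
\[
\KL(P_u\|P_1)\le m\cdot\frac8{k^2}\cdot\frac{36}{5l^2}.
\]
Comparing with~\eqref{eq:need} gives $m\ge\frac5{3456}k^2l^2\log(l\lambda)\ge\frac1{700}k^2l^2\log(l\lambda)$.
\end{proof}

\end{document}
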